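# Conditional inference in *cis*-Mendelian randomization without a factor model: a sharp 4/3 bound on variance inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-based tests in *cis*-Mendelian randomization use one reference panel twice: to choose principal components of the variants as instruments, and to estimate their variances. This paper asks how far those variances can be understated when no factor model holds. Suppose that linear combinations of the variants have bounded standardised moments of some order above four, that the variants are scaled by exact or sufficiently accurate standard deviations, and that $r\le R$ are small relative to the panel size. We show that every combination of the $r$ leading sample components has population variance at most $4/(4-\hat\tau)+o_P(1)$ times its panel variance, where $\hat\tau$ is the ratio of the $R$-th to the $r$-th sample eigenvalue. The constant never exceeds $4/3$, holds for any number of variants, and needs no eigenvalue gap. It is sharp for every fixed $r\ge2$ and every limiting ratio in $(0,1)$. With normal summary data, a nominal 5 percent Lagrange multiplier test can therefore have asymptotic size close to 9 percent, but no more. A correction read from the scree plot makes all three standard identification-robust tests asymptotically valid at any instrument strength.

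**Keywords:** *cis*-Mendelian randomization, principal components, reference panels, weak instruments

## 1 Introduction

A *cis*-Mendelian randomization (*cis*-MR) study takes its instruments from one gene region, where variants are numerous and strongly correlated. A common response is to replace them by a few principal components (Burgess et al., 2017). Patel et al. (2020) combined such estimated factors with the Anderson–Rubin, Lagrange multiplier and conditional likelihood ratio tests (Anderson and Rubin, 1949; Kleibergen, 2005; Moreira, 2003). They justified the resulting F-AR, F-LM and F-CLR tests under an approximate factor model with a known, finite number of strong factors (Bai, 2003).

In practice, the factors come from a modest reference panel, and their number is read from a scree plot. The same panel then supplies the variances in the test statistics. Without a factor model, the estimated factors need not converge to anything. We ask whether the tests can then over-reject, and by how much.

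One might expect any error to be on the safe side, because principal components are chosen for their large panel variance. In spiked models, scores predicted for new individuals are indeed shrunk (Lee et al., 2010; Jung, 2017). Sample amplitudes are also biased upwards when noise levels differ between individuals (Hong et al., 2018). However, a test uses a *combination* of components, and components that are uncorrelated in the panel may be correlated in the population.

We find that the variance of such a combination can be understated, but asymptotically by at most one quarter. More precisely, the largest possible relative understatement is one quarter of an observable ratio of sample eigenvalues. This requires bounded standardised moments of order above four, accurate scaling of the variants, and few components relative to the panel size. The limit does not depend on the value of the moment bound.

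The closest earlier results that we know of concern principal component regression. For sub-Gaussian data, Hucker and Wahl (2022, Corollary 5) bound a population variance by twice the sample variance, plus a remainder involving the sub-Gaussian constant and the tail of the population spectrum. Kim et al. (2026) obtain risk bounds up to constants when the whitened coordinates are independent. Green and Romanov (2024) derive exact risk limits when dimension and sample size are proportional. Liao et al. (2026) allow the number of factors to be overestimated within a factor model. These results do not give a universal constant or a sharp observable bound.

For notation, $|v|$ is the Euclidean norm and $|v|_\Sigma^2=v'\Sigma v$. The operator, Frobenius and $L^q$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$, and $\preceq$ is the positive semidefinite order. 'W.p.a.1' means with probability approaching one. Limits are taken along arbitrary sequences of models as the panel size $m\to\infty$. Proofs are in the Supplementary Material.

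## 2 Reference panel and summary data

Let $Z$ be a vector of $p$ variants, standardised to have mean zero and correlation matrix $\rho$. Both $p$ and the law of $Z$ may change with $m$.

### 2.1 Two-sample summary data

**Assumption 1 (summary data).** *The estimated associations of $Z$ with the exposure and the outcome satisfy $\hat\beta_X\sim N(\beta_X,\sigma_X^2\rho)$ and $\hat\beta_Y\sim N(\theta\beta_X,\sigma_Y^2\rho)$, with $\sigma_X,\sigma_Y>0$ known. They are independent of each other and of the reference panel.*

This is the summary data model of Patel et al. (2020), written for standardised variants. The causal effect is $\theta$. Since $\beta_X$ is unrestricted, the instruments may be arbitrarily weak.

### 2.2 Reference panel

The panel consists of $m$ independent copies of $Z$, with centred sample covariance matrix $\hat\Sigma$ (divisor $m$). Let $\hat\rho=\Delta^{-1/2}\hat\Sigma\Delta^{-1/2}$, where either $\Delta=I$ or $\Delta=\mathrm{diag}(\hat\Sigma)$. The first choice scales variants by their population standard deviations. The second gives the sample correlation matrix. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hat\rho$, with orthonormal eigenvectors $\hat v_1,\hat v_2,\ldots$.

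**Assumption 2 (reference panel).**

*(i) For fixed $q>4$ and $\kappa<\infty$, $\|v'Z\|_q^2\le\kappa\,v'\rho v$ for all $v$.*

*(ii) $R\le\mathrm{rank}(\rho)$ is non-random with $R=o(m)$, and $r\in\{1,\ldots,R\}$ may depend on the panel.*

*(iii) $\|\Delta-I\|^2(1+\|\rho\|/\hat\lambda_r)=o_P(1)$.*

Part (i) imposes no independence between variants and no condition on the spectrum. It is not implied by an approximate factor model, and rare variants or haplotypes make $\kappa$ large. Part (iii) is automatic when $\Delta=I$. For the sample correlation matrix of uniformly bounded standardised variants, Hoeffding's inequality gives $\|\Delta-I\|^2=O_P(m^{-1}\log 2p)$.

Our object of study is the *variance inflation* of the estimated factors,
$$
\mathcal V_r=\max\left\{\frac{v'\rho v}{v'\hat\rho v}:\ 0\ne v\in\mathrm{span}(\hat v_1,\ldots,\hat v_r)\right\}.
$$

### 2.3 Example: a panel with two ancestry groups

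Suppose that one of two groups carries many uncorrelated variants that do not vary in the other. A weak component can use these variants to fit the panel members of the first group, and that part of its score disappears in new individuals. A very strong component has no such part. Two scores that were orthogonal in the panel therefore become correlated outside it. Theorem 3 shows that this mechanism produces the worst case.

## 3 Conditional inference without a factor model

### 3.1 Variance inflation of estimated factors

Define the *scree ratio* $\hat\tau=\hat\lambda_R/\hat\lambda_r$. W.p.a.1 it lies in $(0,1]$.

**Theorem 1 (variance inflation).** *Under Assumption 2,*
$$
\mathcal V_r\le\frac{4}{4-\hat\tau}+o_P(1).
$$
*In particular, $\mathcal V_r\le 4/3+o_P(1)$.*

With $r$ strong factors, $\hat\lambda_{r+1}/\hat\lambda_r$ tends to zero, so the choice $R=r+1$ shows that there is no inflation. Theorem 1 also covers weak factors, tied eigenvalues and pure noise.

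The proof splits the space of variant weights into two parts. On a subspace of dimension $o(m)$, the panel does not understate variances. On its complement, the panel matrix is asymptotically bounded by $\hat\lambda_R$, and a second inequality limits the interaction between the two parts. Completing two squares then gives the constant. Splits along leading population eigenvectors are familiar (Bartlett et al., 2020). Our subspace must also absorb other directions, and individuals, that create outlying sample eigenvalues.

### 3.2 Identification-robust tests

To test $\mathcal H_0:\theta=\theta_0$, put
$$
s=\frac{\hat\beta_Y-\theta_0\hat\beta_X}{(\sigma_Y^2+\theta_0^2\sigma_X^2)^{1/2}},\qquad
t=\frac{\sigma_X^{-2}\hat\beta_X+\theta_0\sigma_Y^{-2}\hat\beta_Y}{(\sigma_X^{-2}+\theta_0^2\sigma_Y^{-2})^{1/2}}.
$$
Let $\hat\Lambda$ be a $p\times k$ matrix of rank $k$ with columns in $\mathrm{span}(\hat v_1,\ldots,\hat v_r)$, chosen as any function of the panel and $t$. Define
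$$
\bar S=(\hat\Lambda'\hat\rho\hat\Lambda)^{-1/2}\hat\Lambda's,\qquad \bar T=(\hat\Lambda'\hat\rho\hat\Lambda)^{-1/2}\hat\Lambda't,
$$
and $Q_S=|\bar S|^2$, $Q_T=|\bar T|^2$, $Q_{ST}=\bar S'\bar T$. The three statistics are F-AR $=Q_S$, F-LM $=Q_{ST}^2/Q_T$, and
$$
\text{F-CLR}=\tfrac12\Big(Q_S-Q_T+\big[(Q_S-Q_T)^2+4Q_{ST}^2\big]^{1/2}\Big).
$$
Each is compared with its $1-\alpha$ quantile under $\bar S\sim N(0,I_k)$, holding $\bar T$ fixed. Write $c_\alpha$ for the $1-\alpha$ quantile of $\chi_1^2$.

**Theorem 2 (scree-adjusted tests).** *Suppose that Assumptions 1–2 and $\mathcal H_0$ hold.*

*(i) Fix $\epsilon\in(0,3/4)$ and replace $\bar S$ by $(1-\hat\tau/4-\epsilon)^{1/2}\bar S$. Given the panel and $t$, each test rejects with probability at most $\alpha+o_P(1)$. We may take $\epsilon=0$ for F-LM, and for all three tests if $k$ is bounded.*

*(ii) Without adjustment, the conditional rejection probability of F-LM is at most $\mathbb P(\chi_1^2>(1-\tau/4)c_\alpha)+o_P(1)$, evaluated at $\tau=\hat\tau$.*

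When $\theta_0=0$, the vector $t$ is proportional to $\hat\beta_X$. Part (i) then allows factors to be screened for relevance. It controls the selective type I error on any selection event whose probability is bounded away from zero.

### 3.3 Sharpness of the adjustment

**Theorem 3 (least favourable genotypes).** *Fix $r\ge2$, $\tau\in(0,1)$ and $\nu_0<4/(4-\tau)$, and let $r<R=o(m)$. There are a constant $\nu\ge\nu_0$ and a sequence of laws for genotypes in $\{0,1,2\}^p$ such that, for either choice of $\Delta$:*

*(i) Assumption 2 holds with $\kappa=4q$, $\hat\tau=\tau+o_P(1)$, and $\mathcal V_r\ge\nu-o_P(1)$.*

*(ii) Take $\hat\Lambda=(\hat v_1,\ldots,\hat v_r)$ and replace $\bar S$ by $\mu^{1/2}\bar S$ for a constant $\mu>0$. For a suitable $\beta_X$, under Assumption 1 and $\mathcal H_0$, the rejection probabilities of F-LM and F-CLR converge to $\mathbb P(\mu\nu\chi_1^2>c_\alpha)$.*

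For these two tests, $1-\hat\tau/4$ therefore cannot be replaced by a larger continuous function of the scree ratio. Table 1 gives the exact worst-case size of F-LM that follows from Theorems 2 and 3.

| Limiting scree ratio $\tau$ | 0.1 | 0.25 | 0.5 | $\to1$ |
|---|---|---|---|---|
| Worst-case size (percent) | 5.3 | 5.8 | 6.7 | 9.0 |
| Standard error multiplier $(1-\tau/4)^{-1/2}$ | 1.013 | 1.033 | 1.069 | 1.155 |

Table 1. Asymptotic size of the unadjusted 5 percent F-LM test, and the correction required.

The restrictions on $r$ are needed. For $r=1$ there is no inflation, because $\hat\lambda_1\ge(1-o_P(1))\|\rho\|$. At the other extreme, take $p=r=R=\lceil\pi m\rceil$ for fixed $\pi\in(0,1)$. Let the variants be independent signs within a group of frequency $\pi/2$, and zero outside it. Then Assumption 2(i) holds and $\rho=I$, but $\hat\rho$ is singular w.p.a.1.

## 4 Conclusion

Under Assumptions 1–2, factor-based *cis*-MR tests need no factor model. Dropping it costs at most 15.5 percent in standard errors asymptotically, and much less when the scree plot keeps falling after the last retained component. Theorem 1 uses nothing specific to genetics, so it applies to principal component analysis generally.

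The results are asymptotic, and we give no rate for the remainder. The least favourable genotypes are stylised. We do not claim that real gene regions attain the bound.

# Supplementary Material

## A Preparatory lemmata

### A.1 Notation and moment bounds

Constants $C$ may depend on fixed parameters, but not on $m$ or the dimension. Constants implied by $O(\epsilon)$ and $O(\epsilon\hat\tau)$ are absolute.

Suppose that $\|v'y\|_q^2\le v'\Gamma v$ for all $v$. For $G\succeq0$ and any event $\mathcal E$, the Minkowski and Cauchy–Schwarz inequalities give
$$
\|y'Gy\|_{q/2}\le\mathrm{tr}(G\Gamma),\qquad \mathbb E[yy'1_{\mathcal E}]\preceq\mathbb P(\mathcal E)^{1/2}\Gamma. \tag{S.1}
$$

**Lemma 1** (Oliveira, 2016, Theorem 1.1). *Let $x_1,\ldots,x_n\in\mathbb R^k$ be i.i.d., with $\Gamma=\mathbb E[x_1x_1']$ and $\|v'x_1\|_4^2\le\kappa\,v'\Gamma v$ for all $v$. For an absolute constant $C$, with probability at least $1-\delta$,*
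$$
n^{-1}\sum_i x_ix_i'\succeq\Big(1-C\kappa\sqrt{(k+\log(2/\delta))/n}\Big)\Gamma .
$$

### A.2 An upper bound for panel matrices

The next proof is a matrix version of the barrier method (Batson et al., 2012; Srivastava and Vershynin, 2013; Chafaï and Tikhomirov, 2015). The form of the bound is suggested by Lehner's (1999) formula for the norms of free operators.

**Lemma 2.** *Let $(y_i,\phi_i)$, $i\le m$, be i.i.d., and let $A\succeq cI$ be non-random, with $c>0$ fixed. Suppose that $c\le\phi_i\le1-y_i'A^{-1}y_i$. Suppose also that $\|v'y_i\|_q^2\le v'\Gamma v/m$ for all $v$, where $\|\Gamma\|=O(1)$ and $\mathrm{tr}\,\Gamma=O(m)$. Then for each $\delta>0$, w.p.a.1,*
$$
\sum_i y_iy_i'\preceq A+m\,\mathbb E[y_1y_1'/\phi_1]+\delta I .
$$

*Proof.* Fix $\gamma\in(0,c/2)$, and put $S=\mathbb E[y_1y_1'/(\phi_1-\gamma)]$ and $D=S+\gamma\Gamma/m$. Since $S\preceq2\Gamma/(cm)$, we have $\|D\|=O(1/m)$, $\mathrm{tr}\,D=O(1)$, and $S\preceq(1-c_1)D$ for a constant $c_1>0$. By (S.1),
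$$
\|y_i'Gy_i\|_{q/2}\le\gamma^{-1}\mathrm{tr}(GD)\quad\text{for }G\succeq0. \tag{S.2}
$$
Also $mD\preceq m\mathbb E[y_1y_1'/\phi_1]+\gamma(1+2/c^2)\Gamma$. As $\gamma$ is arbitrary, it suffices to prove that $\sum_iy_iy_i'\preceq A+mD$ w.p.a.1.

Set $A_0=A$ and $B_j=A_{j-1}+D$. Accept row $j$ if $y_j'B_j^{-1}y_j\le1-\phi_j+\gamma$. Put $A_j=B_j-y_jy_j'$ if it is accepted, and $A_j=B_j$ otherwise. By the Sherman–Morrison formula, $A_j\succ0$ and
$$
0\preceq J_j:=A_j^{-1}-B_j^{-1}\preceq B_j^{-1}y_jy_j'B_j^{-1}/(\phi_j-\gamma).
$$
Moreover, $A_{j-1}^{-1}=(B_j-D)^{-1}\succeq B_j^{-1}+B_j^{-1}DB_j^{-1}$. Writing $\mathbb E_j$ for expectation given the first $j$ pairs, we obtain
$$
\mathbb E_{j-1}A_j^{-1}\preceq A_{j-1}^{-1}-c_1B_j^{-1}DB_j^{-1}. \tag{S.3}
$$

Let $\psi_j=\|D^{1/2}B_j^{-1}D^{1/2}\|_F^2$ and $\Psi_j=\|D^{1/2}A_j^{-1}D^{1/2}\|_F^2$. Then $\psi_j$ is predictable, $\psi_j\le\Psi_{j-1}$, and $\Psi_0=O(1/m)$. Taking the trace of (S.3) against $D$ and summing gives $\mathbb E\sum_j\psi_j=O(1)$.

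Split $D^{1/2}A_j^{-1}D^{1/2}$ into its conditional mean and fluctuation. By (S.3) and (S.2),
$$
\mathbb E_{j-1}\Psi_j\le\Psi_{j-1}+C\,\mathbb E_{j-1}(y_j'B_j^{-1}DB_j^{-1}y_j)^2\le(1+C\psi_j)\Psi_{j-1}.
$$
Thus $\Psi_j\prod_{i\le j}(1+C\psi_i)^{-1}$ is a nonnegative supermartingale. Its maximal inequality, together with $\sum_j\psi_j=O_P(1)$, yields $\max_j\psi_j=O_P(1/m)$.

Fix $L>0$, and let
$$
N_i=\sum_{j<i}1\{\psi_j\le L/m\}\,y_i'(J_j-\mathbb E_{j-1}J_j)y_i .
$$
Given $y_i$, the summands are martingale differences. We have $y_i'J_jy_i\le C(y_i'B_j^{-1}y_j)^2$. Applying (S.2) first to $y_j$ and then to $y_i$ shows that each summand has $L^{q/2}$ norm at most $CL/m$. Burkholder's inequality gives $\|N_i\|_{q/2}\le CLm^{-1/2}$. Hence $\mathbb P(\max_iN_i>\gamma)=O(m^{1-q/4})\to0$.

On the event $\max_j\psi_j\le L/m$, (S.3) implies
$$
y_i'B_i^{-1}y_i\le y_i'A_{i-1}^{-1}y_i\le y_i'A^{-1}y_i+N_i\le1-\phi_i+N_i .
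$$
Since $L$ is arbitrary, all rows are accepted w.p.a.1. In that case $0\prec A_m=A+mD-\sum_iy_iy_i'$. $\square$

### A.3 Choosing the barrier

We now construct $A$ using the standard leave-one-out resolvent identities (as in Silverstein and Bai, 1995).

**Lemma 3.** *Let $y_1,\ldots,y_m$ be i.i.d., with $\Sigma_0=m\mathbb E[y_1y_1']\preceq2I$ and $\|v'y_1\|_q^2\le\kappa\,v'\Sigma_0v/m$ for all $v$. Suppose that the expected number $n_0$ of eigenvalues of $\sum_iy_iy_i'$ above $1$ is $o(m)$. Then $\mathrm{tr}\,\Sigma_0=O(m)$.*

*Moreover, for each $\epsilon\in(0,1)$ there are a non-random $A\succeq\epsilon I$ and a non-random subspace $H_1$ of dimension $o(m)$ such that, with*
$$
\phi(y)=\max(1-y'A^{-1}y,\epsilon/4),\qquad\bar\Sigma=m\,\mathbb E[y_1y_1'/\phi(y_1)],
$$

*(i) $\mathbb P(y_1'A^{-1}y_1>1-\epsilon/4)\to0$;*

*(ii) for large $m$, $w'(A+\bar\Sigma)w\le(1+2\epsilon)|w|^2$ for all $w\perp H_1$.*

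*Proof.* Write $y=y_1$, $V=\sum_{i\ge2}y_iy_i'$, $x=1+\epsilon$, $\eta=((n_0+1)/m)^{1/8}$ and $\zeta=x+\mathrm i\eta$. Define
$$
G=(\zeta-V)^{-1},\qquad G_0=(x-\min(V,1))^{-1},\qquad A=(\mathbb EG_0)^{-1},
$$
where the minimum is applied to eigenvalues. Then $\epsilon I\preceq A\preceq 2I$. Let $\Pi$ project onto the eigenvectors of $V$ with eigenvalues above 1, so that $\mathbb E\,\mathrm{tr}\,\Pi\le n_0$. For any real vector $a$,
$$
|(G-G_0)a|\le C(\eta|a|+|\Pi a|/\eta),\qquad|a'(G-G_0)a|\le C(\eta|a|^2+|\Pi a|^2/\eta). \tag{S.4}
$$

Let $\mu$ be the spectral measure of the Gram matrix $(y_i'y_j)$ at the first coordinate. The Schur complement formula gives
$$
\omega:=(1-y'Gy)^{-1}=\int\frac{\zeta}{\zeta-\lambda}\,d\mu(\lambda),\qquad|\omega|\le C/\eta .
$$
By exchangeability, $\mathbb E\mu(1,\infty)=n_0/m\le\eta^8$. Hence $\|\omega-\omega_0\|_4=O(\eta)$, where
$$
\omega_0=\int \frac{x}{x-\min(\lambda,1)}\,d\mu(\lambda)\in[1,2/\epsilon].
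$$
In particular, $y'Gy=1-1/\omega_0+o_P(1)$.

Since $\mathbb E|\Pi y|^2\le2\eta^8$, (S.4) gives $|y|^2/2\le y'G_0y\le1+C\eta|y|^2+o_P(1)$. So $\mathbb P(|y|^2>3)\to0$. By (S.1), $\mathbb E|y|^4\le\kappa^2(\mathbb E|y|^2)^2$, and the Paley–Zygmund inequality forces $\mathbb E|y|^2\le6$ eventually. This proves the trace bound. It also gives $\mathbb E|y'(G-G_0)y|=O(\eta)$.

Let $G_j$ be the resolvent with $y_j$ removed from $V$. The removal changes $y'Gy$ by at most $C\eta^{-1}|y'G_jy_j|^2$. The Efron–Stein inequality therefore gives $\mathrm{Var}(y'Gy\mid y)\le C|y|^4\eta^{-6}/m$. Consequently
$$
1-y'A^{-1}y=1/\omega_0+o_P(1).
$$
This proves (i). By bounded convergence it also gives $\|\omega-1/\phi(y)\|_4\to0$.

For (ii), let $G_+=(\zeta-V-yy')^{-1}=G+\omega Gyy'G$. Then $y'G_+=\omega y'G$ and $\|\mathbb EG_+-\mathbb EG\|\le C\eta^{-3}/m$. Taking expectations in $(\zeta-\sum_iy_iy_i')G_+=I$ gives
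$$
I=\zeta\,\mathbb EG_+-m\,\mathbb E[\omega yy'G]. \tag{S.5}
$$
Let $H_2$ be spanned by the eigenvectors of $\mathbb E\Pi$ with eigenvalues above $\eta^4$. Its dimension is at most $n_0/\eta^4=o(m)$. For unit $a\perp H_2$, (S.4) gives $\mathbb E|(G-G_0)a|^2=O(\eta^2)$. For every unit $b$, Hölder's inequality then gives
$$
m\big|\mathbb E[(\omega-1/\phi(y))(b'y)(y'Ga)]\big|\le\|\omega-1/\phi(y)\|_4\,\|\sqrt m\,b'y\|_4\,\|\sqrt m\,y'Ga\|_2=o(1).
$$
As $y$ and $G$ are independent, (S.5) yields $|a-(x-\bar\Sigma)A^{-1}a|=o(1)|a|$, uniformly over $a\perp H_2$. Take $a=Aw$ and $H_1=AH_2$. $\square$

### A.4 Splitting the space of weights

**Lemma 4.** *Let $z_1,\ldots,z_m$ be i.i.d., with $\Sigma=\mathbb E[z_1z_1']$ and $\|v'z_1\|_q^2\le\kappa|v|_\Sigma^2$ for all $v$. Let $M$ have rows $z_i'/\sqrt m$, and let $e$ be a non-random vector in the range of $\Sigma$. Suppose that the expected number of eigenvalues of $M'M$ above a non-random $\ell>0$ is $o(m)$.*

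*For each $\epsilon>0$, w.p.a.1 there is a subspace $H\ni e$ such that, for all $h\in H$ and $w\perp H$,*

*(a) $|h+w|_\Sigma^2\le(1+\epsilon)|Mh|^2+|w|_\Sigma^2+\epsilon\ell|w|^2$;*

*(b) $|Mw|^2\le(1+\epsilon)\ell|w|^2$;*

*(c) $|w|_\Sigma^2+|PMw|^2\le(1+\epsilon)\ell|w|^2$, where $P$ is the orthogonal projection onto $MH$.*

*Proof.* Rescale so that $\ell=1$. We may assume that $\Sigma$ is invertible, since its kernel can be added to $H^\perp$. It suffices to prove the bounds with $O(\epsilon)$ in place of $\epsilon$, for $\epsilon<1/2$.

*Construction of $H$.* Let $H_0$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues above 2. Let $n_0$ be the expected number in the statement, and put $k_0=\lceil2n_0\rceil+1=o(m)$. If $\dim H_0\ge k_0$ along a subsequence, Lemma 1 on a $k_0$-dimensional subspace gives $k_0$ eigenvalues of $M'M$ above 1 w.p.a.1. This contradicts Markov's inequality, so $\dim H_0=o(m)$.

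Let $y_i$ be the projection of $z_i/\sqrt m$ onto $H_0^\perp$. By interlacing, Lemma 3 applies on $H_0^\perp$ and provides $A$, $\phi$, $\bar\Sigma$ and $H_1$. Call row $i$ *bad* if $y_i'A^{-1}y_i>1-\epsilon/4$, and *good* otherwise. There are $o_P(m)$ bad rows.

Split $H_0^\perp$ into the spectral subspaces $\mathcal T_j$ of $\Sigma$ for the intervals $[j\epsilon^2,(j+1)\epsilon^2)$, $0\le j\le2/\epsilon^2$. Let $H$ be spanned by $H_0$ and by the projections, onto every $\mathcal T_j$, of $H_1$, $e$ and the bad rows. Then $\dim H=o_P(m)$, and $H$ contains $H_1$, $e$ and every bad $z_i$.

Both $H$ and $H^\perp$ split along the $\mathcal T_j$. For the components of $h\in H$ and $w\perp H$ in $\mathcal T_j$, we have $|h_j'\Sigma w_j|\le\epsilon|h_j|_\Sigma|w_j|$. For $j=0$ this is Cauchy–Schwarz. For $j\ge1$, use $h_j'\Sigma w_j=h_j'(\Sigma-j\epsilon^2I)w_j$ and $\epsilon|h_j|\le|h_j|_\Sigma$. Summing,
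$$
|h'\Sigma w|\le\epsilon|h|_\Sigma|w|. \tag{S.6}
$$

*Part (b).* Lemma 2, applied to $(y_i1\{i\text{ good}\},\phi(y_i))$, gives $\sum_{\rm good}y_iy_i'\preceq A+\bar\Sigma+\epsilon I$ w.p.a.1. Bad rows are orthogonal to $w$, so (b) follows from Lemma 3(ii).

*Part (a).* Condition on the indices and values of the bad rows. We may work along any sequence of such conditionings with $o(m)$ bad rows. Then $H$ is fixed, with dimension $k=o(m)$. The good rows are i.i.d. from the original law conditioned on an event of probability $1-o(1)$.

Let $g_i\in\mathbb R^k$ list the inner products of $z_i/\sqrt m$ with a $\Sigma$-orthonormal basis of $H$. Call a good row *light* if $|g_i|^2\le\epsilon^4/4$, and *heavy* otherwise. Since $\mathbb E|g_i|^2=O(k/m)$, a row is heavy with probability $o(1)$. By (S.1), the second-moment matrix of $\sqrt m\,g_i1\{i\text{ light}\}$ is $I_k+o(1)$ in operator norm. Lemma 1 gives, uniformly in $h\in H$,
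$$
\sum_{\rm light}(Mh)_i^2\ge(1-o_P(1))|h|_\Sigma^2. \tag{S.7}
$$
Together with (S.6), this proves (a).

*Part (c).* Under the same conditioning, apply Lemma 2 to the good rows, with the matrix $\epsilon I_k\oplus A$ and the pairs
$$
\big((\epsilon^{-1/2}g_i,\ \epsilon^{1/2}y_i),\ 1-\epsilon\big)\ \text{ if light},\qquad\big((0,\ y_i),\ \epsilon/4\big)\ \text{ if heavy}.
$$
The quadratic form in that lemma is at most $\epsilon^2/4+\epsilon(1-\epsilon/4)=\epsilon$ for light rows, and at most $1-\epsilon/4$ for heavy rows, as required. The moment condition holds with $\Gamma=C(I_k\oplus\Sigma_0)$, where $\Sigma_0$ is the restriction of $\Sigma$ to $H_0^\perp$. By (S.1), heavy rows contribute $o(1)$ to the expectation in the bound.

Hence w.p.a.1, for all $h$ and $w$,
$$
\begin{aligned}
&\sum_{\rm light}\big(\epsilon^{-1/2}(Mh)_i+\epsilon^{1/2}(Mw)_i\big)^2+\sum_{\rm heavy}(Mw)_i^2\\
&\quad\le w'Aw+\frac{|\epsilon^{-1/2}h+\epsilon^{1/2}w|_\Sigma^2}{1-\epsilon}+O(\epsilon)(|h|_\Sigma^2+|w|^2)\\
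&\quad\le w'Aw+(1+\epsilon^{-1})|h|_\Sigma^2+O(\epsilon)(|h|_\Sigma^2+|w|^2).
\end{aligned}
$$
The last step uses (S.6) and $|w|_\Sigma^2\le2|w|^2$.

Subtract $1+\epsilon^{-1}$ times (S.7). On heavy rows use $(Mw)_i^2\ge2(Mh)_i(Mw)_i-(Mh)_i^2$, and on bad rows use $(Mw)_i=0$. We obtain
$$
2\langle Mh,Mw\rangle-|Mh|^2\le w'Aw+O(\epsilon)(|h|_\Sigma^2+|w|^2).
$$
Choose $h$ with $Mh=PMw$. The left side becomes $|PMw|^2$. By (S.7) and (b), $|h|_\Sigma^2$ is at most an absolute multiple of $|w|^2$. Finally, $\phi\le1$ gives $|w|_\Sigma^2\le w'\bar\Sigma w$, so Lemma 3(ii) proves (c). $\square$

## B Proof of Theorem 1: Variance inflation

**Applying Lemma 4.** Let $Z_1,\ldots,Z_m$ be the panel members, with mean $\bar Z$. Put $z_i=(1,Z_i')'$, so that $\Sigma=1\oplus\rho$. The moment condition holds with $\kappa+1$ in place of $\kappa$. Let $e$ be the first coordinate vector.

Let $\mu_R$ be the $R$-th eigenvalue of $\hat\Sigma$. Lemma 1, on the span of $e$ and the leading $R$ eigenvectors of $\rho$, shows that $\mu_R>0$ w.p.a.1. Also $\hat\lambda_R=(1+o_P(1))\mu_R$, because $\|\Delta-I\|=o_P(1)$.

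Fix $\delta,\epsilon\in(0,1/2)$, and let $\ell$ be a $\delta$-quantile of $\mu_R$. It is positive for large $m$. Let $\mathcal N$ count the eigenvalues of $M'M$ above $\ell$. Since $M'M$ is a rank-one update of $0\oplus\hat\Sigma$, we have $\mathbb P(\mathcal N\le R)\ge\delta$. Replacing one row changes $\mathcal N$ by at most one, so $\mathrm{Var}\,\mathcal N\le m$. Chebyshev's inequality gives
$$
\mathbb E\mathcal N\le R+\sqrt{m/\delta}=o(m).
$$
With probability at least $1-\delta-o(1)$, therefore, the conclusions of Lemma 4 hold, $\ell\le(1+\epsilon)\hat\lambda_R$, and $\|\Delta-I\|\le\epsilon$. We work on this event.

**The eigenvector equation.** For $j\le r$, put
$$
x_j=\hat\lambda_r/\hat\lambda_j,\quad b_j=\hat\lambda_j^{-1/2}\Delta^{-1/2}\hat v_j,\quad v_j=(-\bar Z'b_j,\ b_j')',\quad u_j=Mv_j .
$$
The $u_j$ are orthonormal. Any $w\perp H$ has first coordinate zero. Identifying it with its remaining coordinates, we have
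$$
\langle Mw,u_j\rangle=w'\hat\Sigma b_j=\hat\lambda_j\,w'\Delta b_j .
$$

Fix a unit vector $c\in\mathbb R^r$. For a function $f$ on $[0,1]$, let $v_f=\sum_jc_jf(x_j)v_j$, and define $b_f$ and $u_f$ likewise. Let $w_f$ be the projection of $v_f$ onto $H^\perp$, and put $d_f=Mw_f$. We drop the subscript when $f\equiv1$, and write $x$ for the identity function.

If $|f|\le1$, then $\hat\lambda_R|w_f|^2\le\hat\lambda_R|b_f|^2\le2\hat\tau$. Since $w_f'b_f=|w_f|^2$, the preceding display gives
$$
\hat\tau\langle d_f,u_{xf}\rangle=\hat\lambda_R\,w_f'\Delta b_f=\hat\lambda_R|w_f|^2+O(\epsilon\hat\tau).
$$
Lemma 4(b) now yields
$$
|d_f|^2\le\hat\tau\langle d_f,u_{xf}\rangle+O(\epsilon\hat\tau). \tag{S.8}
$$
Let $Q=I-P$. As $u_f-d_f\in MH$, we have $Qd_f=Qu_f$. Lemma 4(a) and (c) therefore give
$$
|v|_\Sigma^2\le|u-d|^2+\big(\hat\tau\langle d,u_x\rangle-|d|^2\big)+|Qu|^2+O(\epsilon). \tag{S.9}
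$$

**Completing two squares.** Put $\gamma=\hat\tau/(4-\hat\tau)\le1/3$ and $k_1=d+\gamma u_{1-2x}$. By (S.8), the bracket in (S.9) is at least $-O(\epsilon\hat\tau)$. We may therefore multiply it by $4/\hat\tau=1+1/\gamma$ at a cost of $O(\epsilon)$. Expanding, and using $|u|=1$,
$$
|v|_\Sigma^2\le1+\gamma|u_{1-2x}|^2-\gamma^{-1}|k_1|^2+|Qu|^2+O(\epsilon). \tag{S.10}
$$

To control $|Qu|$, take $f(x)=(1-x)/(2-\hat\tau x)$ and $k_2=2d_f-\hat\tau u_{xf}$. By (S.8),
$$
|k_2|^2\le\hat\tau^2|u_{xf}|^2+O(\epsilon).
$$
Also $Qk_1=Qu_{1+\gamma-2\gamma x}$ and $Qk_2=Qu_{1-x}$, so $(1-\gamma)Qu=Q(k_1-2\gamma k_2)$. By Cauchy–Schwarz and $\gamma\le1/3$,
$$
|Qu|^2\le\frac{\gamma+\gamma^2}{(1-\gamma)^2}\big(\gamma^{-1}|k_1|^2+4|k_2|^2\big)\le\gamma^{-1}|k_1|^2+4|k_2|^2 .
$$
Substituting in (S.10),
$$
|v|_\Sigma^2\le1+\sum_jc_j^2\Big[\gamma(1-2x_j)^2+4\hat\tau^2x_j^2f(x_j)^2\Big]+O(\epsilon).
$$
On $[0,1]$ we have $0\le f(x)\le1-x$, and $\hat\tau^2\le4\gamma$. Hence
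$$
4\hat\tau^2x^2f(x)^2\le\hat\tau^2x(1-x)\le4\gamma x(1-x).
$$
Each square bracket is thus at most $\gamma$. Uniformly in $c$,
$$
|b|_\rho^2\le|v|_\Sigma^2\le1+\gamma+O(\epsilon)=\frac4{4-\hat\tau}+O(\epsilon).
$$

**Removing the scaling.** By definition, $\mathcal V_r=\max_{|c|=1}|\Delta^{1/2}b|_\rho^2$. Assumption 2(iii) gives, uniformly in $c$,
$$
|\Delta^{1/2}b-b|_\rho^2\le2\|\rho\|\,\|\Delta-I\|^2/\hat\lambda_r=o_P(1).
$$
Since $\epsilon$ and $\delta$ are arbitrary, the theorem follows. $\square$

## C Proof of Theorem 2: Scree-adjusted tests

Under $\mathcal H_0$, the vector $s\sim N(0,\rho)$ is independent of $t$ and the panel. Given these, $\bar T$ is fixed and $\bar S\sim N(0,\Omega)$, with $\Omega\preceq\mathcal V_rI_k$.

Each test rejects when $\bar S'B\bar S$ exceeds a threshold, where $B\succeq0$ and the threshold depend only on $\bar T$. This is immediate for F-AR and F-LM. The F-CLR statistic is the larger root of $x^2-(Q_S-Q_T)x-Q_{ST}^2$, whose other root is not positive. It therefore exceeds $c>0$ exactly when $cQ_S+Q_{ST}^2>c(c+Q_T)$.

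If $\Omega\preceq aI_k$, the ordered eigenvalues of $B^{1/2}\Omega B^{1/2}$ are at most those of $aB$. The rejection probability is then at most its value under $N(0,aI_k)$. Theorem 1 now gives (ii).

After adjustment we may take $a=(1-\hat\tau/4-\epsilon)\mathcal V_r\le1-\epsilon+o_P(1)$. This proves (i) for $\epsilon>0$. For $\epsilon=0$, note that $N(0,aI_k)$ tends to $N(0,I_k)$ in total variation as $a\to1$ with $k$ bounded. F-LM depends on only one linear functional of $\bar S$, so it needs no bound on $k$. $\square$

## D Proof of Theorem 3: Least favourable genotypes

**The genotypes.** Put $c=1/(4-\tau)$ and $b=m^2/(1-c)$, and fix $a>1/\tau$. Let $G\in\{0,1\}$ have $\mathbb P(G=0)=c$. Let $\varepsilon_1,\ldots,\varepsilon_{r-1}$ and $\xi_1,\ldots,\xi_{m^3}$ be independent random signs, independent of $G$. The genotypes are:

- $\lfloor ab\rfloor$ copies of $1+\varepsilon_l$, for each $l<r$;
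- $\lfloor b/\tau\rfloor$ copies of $1+\varepsilon_1(1-G)$;
- $\lfloor b(1/\tau-1)\rfloor$ copies of $1+\varepsilon_1G$;
- one copy of each $1+\xi_jG$.

Let $Z$ be their standardised version. Given $G$, any $v'Z$ is a Rademacher sum with variance at most $4v'\rho v$. Khintchine's inequality gives Assumption 2(i) with $\kappa=4q$. Variants built from different signs are uncorrelated, so $\|\rho\|=O(b)$ and $\mathrm{rank}(\rho)\ge m^3$. Hoeffding's inequality gives $\|\Delta-I\|=o_P(1)$.

**The panel spectrum.** Let $M$ now have rows $Z_i'/\sqrt{mb}$. The variants $\xi_jG$ contribute $\mathrm{diag}(G_1,\ldots,G_m)+o_P(1)$ to $MM'$, since the off-diagonal part has expected squared Frobenius norm at most $1/m$.

For $l<r$, let $E_l$ be the $m\times2$ matrix with rows
$$
m^{-1/2}\varepsilon_{li}\Big((1-G_i)/\sqrt c,\ \ G_i/\sqrt{1-c}\Big).
$$
The columns of the $E_l$ are asymptotically orthonormal eigenvectors of $\mathrm{diag}(G_i)$. They are also asymptotically orthogonal to the constant vector. Put $u=(\sqrt c,\sqrt{1-c})'$ and
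$$
K=a\,uu'+\tau^{-1}I_2,\qquad L=K-\mathrm{diag}(0,1)\succ0 .
$$
Up to $o_P(1)$ in operator norm, $MM'$ acts as follows:

- On the plane of $E_1$, it acts as $K$, with eigenvalues $a+1/\tau$ and $1/\tau$.
- On each other plane, it acts as $a\,uu'+\mathrm{diag}(0,1)$, with one eigenvalue at least $a$ and one at most 1.
- On the complement, it acts as a projection of rank $(1-c+o_P(1))m$.

Let $\tilde M$ be $M$ after centring and multiplication by $\Delta^{-1/2}$, so that $\hat\rho=b\tilde M'\tilde M$. The scaling changes $M$ by $o_P(1)$. Up to $o_P(1)$, centring only compresses the last block by one dimension. Hence $\hat\lambda_r/b\to1/\tau$, while $\hat\lambda_{r+1}/b$ and $\hat\lambda_R/b$ tend to 1, all in probability. This verifies Assumption 2(iii) and gives $\hat\tau=\tau+o_P(1)$.

**The inflated direction.** The columns of $M$ built from $\varepsilon_1$ equal the corresponding columns of $E_1F$. Here $F$ is a non-random $2\times p$ matrix that vanishes on all other columns, and $FF'\to L$. These variants contribute $b|Fv|^2$ to $v'\rho v$.

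Let $\nu=\|LK^{-1}\|^2$, attained at a unit vector $x\in\mathbb R^2$. Consider any
$$
v=M'E_1K^{-1}x+o_P(1). \tag{S.11}
$$
Then $\tilde Mv=E_1x+o_P(1)$ and $Fv=LK^{-1}x+o_P(1)$. The other signs $\varepsilon_l$ contribute $o_P(b)$ to $v'\rho v$, and the $\xi_j$ contribute $O_P(1)$. Therefore $v'\rho v/v'\hat\rho v=\nu+o_P(1)$.

As $a\to\infty$, $K^{-1}\to\tau(I_2-uu')$, so
$$
LK^{-1}\to B=\begin{pmatrix}1&0\\ \tau\sqrt{c(1-c)}&1-\tau c\end{pmatrix}.
$$
With $\gamma=\tau c$, the matrix $B'B$ has determinant $(1-\gamma)^2$ and trace $1+\gamma+(1-\gamma)^2/(1+\gamma)$. Its larger eigenvalue is thus $1+\gamma=4/(4-\tau)$. (At $\tau=1$, $\|B\|=2/\sqrt3$ is the known norm of $2\times2$ triangular truncation; see Angelos et al., 1992.) A large fixed $a$ gives $\nu\ge\nu_0$, which proves (i).

**The tests.** Let $\beta=F'L^{-1}Kx$, and choose $\beta_X$ so that $t$ has mean $p\beta$ under $\mathcal H_0$. Since $\mathrm{tr}\,\rho=p$, we have $t/p=\beta+o_P(1)$. It follows that $\tilde Mt/p=E_1Kx+o_P(1)$.

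Choose a continuous function $\psi$ that vanishes near $[0,1]$ and equals $\lambda^{-2}$ near $[1/\tau,\infty)$. W.p.a.1,
$$
v:=\frac bp\sum_{j\le r}\hat\lambda_j^{-1}\hat v_j\hat v_j't=\tilde M'\psi(\tilde M\tilde M')\tilde Mt/p .
$$
This vector satisfies (S.11). The unadjusted F-LM statistic is $(v's)^2/v'\hat\rho v$, so it converges in distribution to $\nu\chi_1^2$.

Finally, $Q_T=(p/b)^2v'\hat\rho v\to\infty$ in probability, while $Q_S=O_P(1)$ by Theorem 1. Hence F-CLR differs from F-LM by $o_P(1)$, and its conditional critical value tends to $c_\alpha$. Replacing $\bar S$ by $\mu^{1/2}\bar S$ multiplies both limiting statistics by $\mu$, which proves (ii). $\square$
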